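# DampQuant: Optimal Rounding of Neural Networks from Private Calibration Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent rounding uses a calibration set to decide which weights go up and which go down, so the quantized model carries information about that set. For the discrepancy-based rounding of Chee et al. (2025), the leak is exact: the rounding error is orthogonal to every calibration gradient. We ask how well one can round if the calibration set must be protected by differential privacy.

We answer this up to constant factors in their model, where the $j$-th eigenvalue of the gradient covariance is at most $j^{-\alpha}$. With $n$ weights, $m$ samples and at most $s$ weights left unrounded, the optimal error under pure $\varepsilon$-differential privacy is of order $\min\{s,\,1+\varepsilon m/\log(n/s)\}^{1-\alpha}$. After a random Hadamard rotation, and for large $n$, every weight can be rounded and the optimal error is of order $(1+\varepsilon m)^{1-\alpha}$.

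Both rates are attained in polynomial time by an algorithm we call *DampQuant*. It uses no gradient clipping and no eigenvalue gap. At $\varepsilon=1$ it already improves on the non-private guarantee of Chee et al.

## 1 Introduction

Post training quantization shrinks a pretrained model by moving its weights to a coarse grid. The best rounding methods consult a calibration set, and Chee et al. (2025) found that calibrating on data from the target domain can raise accuracy on that domain. Such data may be medical notes or user conversations. If the original model is public and the quantized model is released, anyone can subtract one from the other.

Chee et al. describe up-or-down rounding geometrically. The original weights are a point $y\in[0,1]^n$, the roundings are the corners of the cube, and calibration sample $t$ supplies a gradient $g_t$. Their provable algorithm runs the Lovett–Meka walk inside
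$$K=\{x\in[0,1]^n:\ \langle g_t,x-y\rangle=0\text{ for }t=1,\dots,m\}$$
until at most $16m$ coordinates are fractional. If the eigenvalues of the gradient covariance $\Sigma$ decay like $j^{-\alpha}$, they bound the error $(x-y)^T\Sigma(x-y)$ on fresh data by $O(m^{-\min\{1/2,\alpha-1\}}\log^2 n)$.

The equations defining $K$ are also a membership test. For gradients with a density and $x\ne y$, every calibration sample satisfies $\langle g,x-y\rangle=0$, while a fresh sample does so with probability zero. A private algorithm therefore has to leave $K$.

A natural repair is to estimate the leading eigenspace of $\Sigma$ privately and round orthogonally to it. But under pure $\varepsilon$-differential privacy, even one eigenvector costs $\Omega(n/\varepsilon)$ samples (Chaudhuri et al., 2013; Kapralov and Talwar, 2013). Here $n$ is in the billions and $m$ in the thousands. We show that a rounding can avoid the leading eigenspace long before that space can be estimated.

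**Theorem 1.1 (Informal).** *The smallest error of an $\varepsilon$-differentially private algorithm that rounds all but $m$ weights is of order $(\varepsilon m/\log(n/m))^{1-\alpha}$, and it is attained in polynomial time.*

The idea is to let each sample remove a fixed fraction of a dimension from the walk, where a constraint of $K$ removes a whole one. The resulting matrix update preserves the Loewner order and multiplies the determinant by a fixed number. These two facts limit the influence of one sample on every data set, whatever the sizes of the gradients.

Our contributions are as follows.

- **Optimal rates.** We determine the error of private rounding for every budget of up to $n/2$ unrounded weights. We show that the logarithm is necessary in a fixed basis and that a random rotation removes it.
- **Algorithm.** DampQuant is private on all inputs. Its accuracy needs only the fourth moment assumption of Chee et al., and it does not need to know the spectrum.

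The paper is theoretical. Like the theorem of Chee et al., our bounds concern the first order change in the loss.

## 2 Related Work

### 2.1 Rounding

The closest work is Chee et al. (2025), whose model we adopt. GPTQ (Frantar et al., 2023) is analyzed by Zhang et al. (2025), and its generalization by George and Saab (2026). None of these guarantees is private. Random rotations before rounding come from Chee et al. (2023) and Tseng et al. (2024).

Leakage from compressed models is studied by Aubinais et al. (2025) and in arXiv:2612.45198. We know of no earlier upper or lower bounds on the generalization error of rounding that is differentially private in its calibration set.

### 2.2 Differential Privacy

Gaussian noise with a data-dependent covariance is private when that covariance is stable (Blocki et al., 2012; Brown et al., 2023). Singhal and Steinke (2021) learn subspaces from a dimension-free number of samples, given a large eigenvalue gap. These results give approximate privacy.

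We use two ideas of Ghazi et al. (2024). Subsampling turns a one-sided likelihood bound into pure privacy, and thresholding with exponential noise satisfies such a bound. Our lower bounds adapt the packing method (Hardt and Talwar, 2010) and the fingerprinting or score attack method (Bun et al., 2014; Cai et al., 2023).

### 2.3 Discrepancy Theory

Our walk descends from that of Lovett and Meka (2012). Steps that shrink near the boundary appear in Bansal and Nagarajan (2016). Our matrix update is the space dilation of Shor (1970), used here for its stability. Dupré la Tour (2026) studies private colorings of a given matrix with bounded entries. Our vectors are unbounded, and our error is measured on the unknown distribution.

## 3 Connections to Differential Privacy

The pretrained model and the grid are public, so $y\in[0,1]^n$ is public. Grid spacings are absorbed into the gradients. A rounding algorithm receives $g_1,\dots,g_m\in\mathbb R^n$ and returns $x\in[0,1]^n$. The weights in $\mathrm{frac}(x)=\{i:0<x_i<1\}$ are left unrounded.

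The algorithm is *$(\varepsilon,\delta)$-private* if its output laws $P,P'$ on any two inputs that differ in one vector satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is *$\varepsilon$-private* if this holds with $\delta=0$ (Dwork et al., 2006). We assume $0<\varepsilon\le1$ throughout.

For accuracy, the $g_t$ are independent samples from an unknown distribution with $\Sigma=\mathbb E[gg^T]$, and
$$\mathrm{err}(x)=\mathbb E_g\langle g,x-y\rangle^2=(x-y)^T\Sigma(x-y).$$
A distribution is *$\beta$-reasonable* if $\mathbb E\langle g,\theta\rangle^4\le\beta(\mathbb E\langle g,\theta\rangle^2)^2$ for all $\theta$. Centered Gaussians are $3$-reasonable.

Fix $\alpha>1$ and $\beta\ge3$. Let $\mathcal C$ be the class of $\beta$-reasonable distributions with $\lambda_j(\Sigma)\le j^{-\alpha}$ for all $j$. Constants hidden by $\lesssim$ depend only on $\alpha$ and $\beta$. In particular, $\operatorname{Tr}\Sigma\lesssim1$.

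**Question 3.1.** What is the smallest error that a private algorithm can guarantee on $\mathcal C$?

**Question 3.2.** Must that error depend on the number of weights?

### 3.1 The optimal error (Question 3.1)

**Theorem 3.3.** *Let $1\le s\le n/2$ be an integer and let*
$$k=\min\Big\{s,\ 1+\frac{\varepsilon m}{\log(n/s)}\Big\}.$$

1. *There is a polynomial time $\varepsilon$-private algorithm whose output always has $|\mathrm{frac}(x)|\le s$, and which satisfies $\mathbb E\,\mathrm{err}(x)\lesssim k^{1-\alpha}$ for every $y$ and every distribution in $\mathcal C$.*
2. *For $y=(\frac12,\dots,\frac12)$, every $\varepsilon$-private algorithm with $|\mathrm{frac}(x)|\le s$ has $\mathbb E\,\mathrm{err}(x)\gtrsim k^{1-\alpha}$ on some Gaussian in $\mathcal C$.*

For $\varepsilon=1$ and $s=m$, the bound is of order $\min\{1,\log(n/m)/m\}^{\alpha-1}$. Up to constants this is never larger than the non-private bound of Chee et al., and it has a better exponent of $m$ when $\alpha>3/2$.

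### 3.2 Removing the dimension (Question 3.2)

The logarithm is the cost of naming the weights that are too important to round. When no single weight is important, that cost disappears.

**Theorem 3.4.** *There is a polynomial time $\varepsilon$-private algorithm with output $x\in\{0,1\}^n$ such that, for every $y$ and every distribution in $\mathcal C$,*
$$\mathbb E\,\mathrm{err}(x)\lesssim(1+\varepsilon m)^{1-\alpha}+\varepsilon m\max_i\Sigma_{ii}.$$
*Suppose $n$ is a power of two and the coordinates are first rotated by a normalized Hadamard matrix with independent random column signs. Then, even if $y$ depends on the rotation,*
$$\mathbb E\,\mathrm{err}(x)\lesssim(1+\varepsilon m)^{1-\alpha}+\frac{\varepsilon m\log(2n)}{n}.$$

Allowing $\delta>0$ also removes the dimension. Neither device can improve on $(1+\varepsilon m)^{1-\alpha}$.

**Theorem 3.5.**

1. *For $0<\delta<1$, Theorem 3.3(1) holds under $(\varepsilon,\delta)$-privacy with $\log(4m/\delta)$ in place of $\log(n/s)$.*
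2. *There is a constant $C=C(\alpha)$ with the following property. Let $n\ge Cm$ and $0\le\delta\le\varepsilon/(Cm)$. Suppose an $(\varepsilon,\delta)$-private algorithm outputs $z\in\mathbb R^n$, and on every input $\|z\|^2\ge n/16$ with probability at least $1/2$. Then $\mathbb E[z^T\Sigma z]\gtrsim(1+\varepsilon m)^{1-\alpha}$ on some Gaussian in $\mathcal C$.*

Part 2 applies to the error vector of any algorithm that rounds at least half the coordinates of $y=(\frac12,\dots,\frac12)$, in any orthonormal basis. So the rotated bound of Theorem 3.4 is optimal once $n\ge Cm$ and $n/\log n\ge(1+\varepsilon m)^\alpha$.

One case is not settled here. For $\delta>0$ in a fixed basis, a logarithmic factor remains between our upper and lower bounds.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 4 DampQuant: Algorithm

Given $0<\eta\le1$ and a list of vectors $h_1,\dots,h_N$, define $M_\eta(h_1,\dots,h_N)=M_N$ by
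$$M_0=I,\qquad M_t=M_{t-1}+\eta\,\frac{h_th_t^T}{h_t^TM_{t-1}^{-1}h_t},\tag{1}$$
where zero vectors are skipped. If we let $\eta\to\infty$, this would become Gram–Schmidt elimination, and $M_N^{-1}$ would be the projection onto the orthogonal complement of the list. We use the damped matrix $M_N^{-1}$ in place of that projection.

A long sequence of tiny Gaussian steps would reveal their covariance. We therefore use each matrix for a single large step. For $M\succeq I$, let $\nu_M$ be the distribution on $(-1,1)^n$ with density proportional to
$$\exp\big(-\tfrac12\xi^TM\xi\big)\prod_{i=1}^n\cos^2(\pi\xi_i/2).$$
The cosine factor, familiar from the van Trees inequality, bounds the step and has finite Fisher information.

Finally, put $v_i(M)=1-(M^{-1})_{ii}\in[0,1)$. A coordinate with large $v_i$ may move slowly, so we allow the algorithm to freeze it at a fractional value.

> **DampQuant**
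>
> **Input:** $y$, gradients $g_1,\dots,g_m$, a budget $s$, parameters $q,L$ and freezing rules $f_r$. Write $\eta_r=1/(8rL)$.
>
> 1. Independently give each sample the label $r\in\{1,\dots,m\}$ with probability $q_r=q/(r(r+1))$, and discard it otherwise. Set $x=y$ and $F=\emptyset$.
> 2. For $r=1,\dots,m$:
>    - Let $D=\mathrm{diag}(d)$, where $d_i=\min\{x_i,1-x_i\}$ for $i\notin F$ and $d_i=0$ for $i\in F$.
>    - Let $M=M_{\eta_r}(Dg_t: t\text{ has label }r)$, with the list in order of $t$.
>    - Draw $\xi\sim\nu_M$ and set $x\leftarrow x+D\xi$.
>    - Independently select each $i$ with probability $f_r(v_i(M))$, and add the selected coordinates to $F$.
> 3. If $|F|>s$, empty $F$. Independently set each $x_i$ with $i\notin F$ to $1$ with probability $x_i$, and to $0$ otherwise. Return $x$.

Let $p_r(v)=\min\{1,e^{(v-1/2)/\eta_r}\}$. The three upper bounds use the following settings. In all of them $L\ge1$ and $q\le\varepsilon/4$.

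| Setting | Theorem | $f_r(v)$ | $L$ | $q$ |
|---|---|---|---|---|
| (a) | 3.3(1) | $p_r(v)$ | $\log(2n/s)$ | $\frac14\min\{\varepsilon,sL/m\}$ |
| (b) | 3.4, with $s=0$ | $0$ | $1$ | $\varepsilon/4$ |
| (c) | 3.5(1) | $p_r(v)\mathbf 1[v>\frac14]$ | $\log(4m/\delta)$ | $\frac14\min\{\varepsilon,sL/m\}$ |

Later rounds receive polynomially fewer samples, but the distances $d_i$ shrink geometrically in expectation. The errors of the rounds then form a convergent series, so the number of rounds does not enter the bound.

## A Rounding Weights Privately

### A.1 The damped update and the step distribution

**Lemma A.1.** *Let $M=M_\eta(h_1,\dots,h_N)$, and let $M'$ be the result of inserting one more vector anywhere in the list. Then*

1. *$M\preceq M'$ and $\operatorname{Tr}(M^{-1}(M'-M))\le\eta$;*
2. *$v_i(M')\ge v_i(M)$ for all $i$, and $\sum_i(v_i(M')-v_i(M))\le\eta$.*

*In particular, $\sum_iv_i(M)\le\eta N$.*

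*Proof.* If $0\prec A\preceq B$ and $h\neq0$, then $1/(h^TA^{-1}h)\le1/(h^TB^{-1}h)$. So the update (1) preserves the Loewner order. The two runs are ordered just after the insertion, and hence $M\preceq M'$.

Every nonzero vector multiplies the determinant by exactly $1+\eta$. Writing $M'=M^{1/2}(I+H)M^{1/2}$ with $H\succeq0$, we get
$$1+\operatorname{Tr}H\le\det(I+H)\le1+\eta,$$
which proves part 1. The matrix $M^{-1}-M'^{-1}=M^{-1/2}H(I+H)^{-1}M^{-1/2}$ is positive semidefinite. Its trace is at most $\operatorname{Tr}H$ because $M\succeq I$. This proves part 2, and the last statement follows by induction. ∎

We use two classical facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). A density $e^{-U}$ on an open convex set with $\nabla^2U\succeq M\succ0$ has covariance at most $M^{-1}$ (Brascamp and Lieb, 1976).

**Lemma A.2.** *Let $I\preceq M\preceq M'$ and $\xi\sim\nu_M$. Then $\xi$ is symmetric, and*
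$$\tfrac1{11}M^{-1}\preceq\mathbb E[\xi\xi^T]\preceq M^{-1},\qquad \frac{d\nu_{M'}}{d\nu_M}\le\exp\Big(\tfrac12\operatorname{Tr}\big(M^{-1}(M'-M)\big)\Big).$$

*Proof.* The density $e^{-U}$ is even, and $\nabla^2U=M+\mathrm{diag}(\psi(\xi_i))$ with $\psi(t)=\frac{\pi^2}2\sec^2(\pi t/2)$. The Brascamp–Lieb inequality gives the upper bound on the covariance.

The marginal density of $\xi_i$ is $\cos^2(\pi t/2)$ times an even log-concave function. That function is nonincreasing in $|t|$, while $\psi$ increases in $|t|$. Since $\cos^2(\pi t/2)$ is itself a probability density on $(-1,1)$, Chebyshev's association inequality gives
$$\mathbb E\psi(\xi_i)\le\int_{-1}^1\psi(t)\cos^2(\pi t/2)\,dt=\pi^2.$$
Hence $\mathbb E\nabla^2U\preceq M+\pi^2I\preceq11M$.

The density and its gradient vanish on the boundary of the cube. Integration by parts therefore gives, for all vectors $\theta,u$,
$$\mathbb E[\langle\theta,\xi\rangle\,\partial_uU]=\langle\theta,u\rangle,\qquad\mathbb E(\partial_uU)^2=\mathbb E\,\partial_u^2U\le11\,u^TMu.$$
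Taking $u=M^{-1}\theta$ and applying Cauchy–Schwarz yields $\mathbb E\langle\theta,\xi\rangle^2\ge\theta^TM^{-1}\theta/11$.

Finally, let $\Delta=M'-M$. The density ratio is $e^{-\xi^T\Delta\xi/2}/\mathbb E_{\nu_M}e^{-\xi^T\Delta\xi/2}$. The numerator is at most $1$. By Jensen's inequality and the covariance bound, the denominator is at least $e^{-\operatorname{Tr}(M^{-1}\Delta)/2}$. ∎

### A.2 Privacy

**Proposition A.3.** *DampQuant is $\varepsilon$-private in settings (a) and (b), and $(\varepsilon,\delta)$-private in setting (c).*

*Proof.* Put $\delta=0$ in (a) and (b). Fix an index $t$, all other samples, and their labels. Let $P_0$ be the output law when sample $t$ is discarded. Let $P_{g,r}$ be the output law when it has value $g$ and label $r$.

**Claim.** *For every event $E$, we have $P_{g,r}(E)\le3P_0(E)+\delta$.*

**Proof of Claim.** Record the step $\xi$ and the selected set in every round. Given the record so far, the two processes have the same conditional law in every round other than $r$, and in step 3. It therefore suffices to prove the inequality for round $r$ given the past.

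In that round the processes use matrices $M$ and $M'$ as in Lemma A.1. Write $\eta=\eta_r$, $v=v(M)$ and $v'=v(M')$. By Lemmas A.1 and A.2, the density ratio for $\xi$ is at most $e^{\eta/2}\le e^{1/16}$. This settles (b).

In (a), $\log f_r$ is nondecreasing and $1/\eta$-Lipschitz. Unselected coordinates contribute factors $1-f_r(v_i')\le1-f_r(v_i)$. So the probability of any given selected set grows by a factor of at most $\exp(\sum_i(v_i'-v_i)/\eta)\le e$. The claim follows from $e^{17/16}<3$.

In (c), the same bound holds for selected sets that avoid $B=\{i:v_i\le\frac14<v_i'\}$. By Lemma A.1, $|B|\le4\eta m\le m$, and $v_i'\le\frac14+\eta$ on $B$. So some element of $B$ is selected with probability at most $me^{1-2L}\le\delta$. ∎

Now average over the label of sample $t$, which is retained with probability at most $q$. For every value $g$, the resulting law $P_g$ satisfies
$$(1-q)P_0(E)\le P_g(E)\le(1+2q)P_0(E)+\delta.$$
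Since $q\le\varepsilon/4\le1/4$, we have $(1+2q)/(1-q)\le e^{4q}\le e^\varepsilon$. Thus $P_g(E)\le e^\varepsilon P_{g'}(E)+\delta$ for all $g,g'$. Averaging over the other labels completes the proof. ∎

### A.3 The error bounds

The next proposition controls the error of one step. It holds for every spectrum.

**Proposition A.4.** *Draw $N$ independent samples from a $\beta$-reasonable distribution with second moment matrix $S$, and retain each independently with probability $p$. Let $M$ be the result of applying (1) to the retained samples. For $\tau>0$, put $\Psi=\log\det(I+S/\tau)$. Then*
$$\Pr\big[\operatorname{Tr}(SM^{-1})>2\tau\Psi\big]\le\exp\Big(\Psi-\frac{p\eta N}{4\beta}\Big).$$

We prove it in Section A.4, after deducing the theorems. The running time is treated in Section A.5.

*Proof of Theorems 3.3(1), 3.4 and 3.5(1).* Privacy is Proposition A.3, and step 3 enforces the bound on $|\mathrm{frac}(x)|$. It remains to bound the error.

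Put $\rho=1-1/176$ and $\kappa=qm/L$. A superscript $(r)$ denotes the value used in round $r$, and $d^{(m+1)}$ is the distance vector at the end of step 2. Let $m_0$ be the number of labeled samples.

**Claim I.** *For $r\le m+1$ we have $\mathbb E\sqrt{d_i^{(r)}}\le\rho^{r-1}+e_i^{(r)}$, with numbers $e_i^{(r)}\ge0$. They vanish in (a) and (c), and $\sum_{r,i}e_i^{(r)}\le44qm$ in (b).*

**Proof of Claim I.** After a step, the distance of an unfrozen coordinate to its previously nearest endpoint is $d_i(1\pm\xi_i)$. Suppose $v_i\le\frac12$. Then $\mathbb E\xi_i^2\ge1/22$ by Lemma A.2. By symmetry and the inequality
$$\tfrac12\big(\sqrt{1+t}+\sqrt{1-t}\big)\le1-t^2/8,$$
the conditional expectation of $\sqrt{d_i}$ shrinks by a factor $\rho$ or better.

If $v_i>\frac12$, then (a) and (c) freeze the coordinate, so $d_i$ becomes zero. In (b) we get
$$\mathbb E\sqrt{d_i^{(r+1)}}\le\rho\,\mathbb E\sqrt{d_i^{(r)}}+\Pr[v_i^{(r)}>\tfrac12].$$
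By Lemma A.1 and $\eta_r\le1/8$, at most $m_0/4$ pairs $(r,i)$ have $v_i^{(r)}>\frac12$. Unrolling the recursion gives $\sum_{r,i}e_i^{(r)}\le176\,\mathbb Em_0/4\le44qm$. ∎

**Claim II.** *In (a) and (c), the set $F$ at the end of step 2 satisfies $\Pr[|F|>s]\le2e^{-s/5}$.*

**Proof of Claim II.** By Lemma A.1, at most $m_0/(2L)$ pairs $(r,i)$ have $v_i^{(r)}>\frac14$. This exceeds $s/2$ only if $m_0>sL$. Since $qm\le sL/4$,
$$\Pr[m_0>sL]\le2^{-sL}\,\mathbb E2^{m_0}\le2^{-sL}e^{sL/4}\le e^{-s/5}.$$

Let $Z$ count the selections made with $v_i^{(r)}\le\frac14$. In (c), $Z=0$. In (a), each such selection has conditional probability at most $e^{-2rL}=(s/2n)^{2r}$. Hence
$$\mathbb E2^Z\le\exp\Big(n\sum_{r\ge1}(s/2n)^{2r}\Big)\le e^{2s/15},$$
and $\Pr[Z>s/2]\le2^{-s/2}e^{2s/15}\le e^{-s/5}$. ∎

Write $S_r=D^{(r)}\Sigma D^{(r)}$ and $u_r=\sum_ie_i^{(r)}\Sigma_{ii}$. Since $d_i^2\le d_i\le\sqrt{d_i}$, Claim I gives
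$$\mathbb E(D^{(r)})^2\preceq\rho^{r-1}I+\mathrm{diag}(e^{(r)}),\qquad\mathbb E\operatorname{Tr}S_r\le\rho^{r-1}\operatorname{Tr}\Sigma+u_r.\tag{2}$$

**Claim III.** *The quantity $R_r=\mathbb E\operatorname{Tr}(S_r(M^{(r)})^{-1})$ satisfies*
$$R_r\lesssim\rho^{(r-1)/\alpha}\,r^{3(\alpha-1)}(1+\kappa)^{1-\alpha}+u_r+e^{-m/8}.$$

**Proof of Claim III.** We always have $\operatorname{Tr}(S_r(M^{(r)})^{-1})\le\operatorname{Tr}S_r\le\operatorname{Tr}\Sigma$. So (2) handles $\kappa\le1$, and we assume $\kappa>1$.

Let $c_\alpha=\int_0^\infty\log(1+t^{-\alpha})\,dt<\infty$. Comparing a sum with an integral gives
$$\log\det(I+a\Sigma)\le c_\alpha a^{1/\alpha}\quad\text{for all }a>0.\tag{3}$$
Put $\kappa_r=\kappa/(256\beta r^3)$, $\tau=(c_\alpha/\kappa_r)^\alpha$, and
$$\Psi_r=\log\det(I+S_r/\tau)=\log\det\big(I+\Sigma^{1/2}(D^{(r)})^2\Sigma^{1/2}/\tau\big).$$
Since $(D^{(r)})^2\preceq I$, inequality (3) shows that $\Psi_r\le\kappa_r$ always.

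Condition on the first $r-1$ rounds, including which samples they used. The remaining samples are independent with their original law. After multiplication by $D^{(r)}$, they are $\beta$-reasonable with second moment matrix $S_r$. Each has label $r$ independently, with a common probability of at least $q_r$.

By Hoeffding's inequality, at least $m/2$ samples remain except with probability $e^{-m/8}$. We also have $q_r\eta_r(m/2)/(4\beta)\ge2\kappa_r$. Proposition A.4 now yields
$$R_r\le2\tau\,\mathbb E\Psi_r+e^{-\kappa_r}\,\mathbb E\operatorname{Tr}S_r+e^{-m/8}\operatorname{Tr}\Sigma.$$

The function $\log\det$ is concave and monotone, and $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{Tr}B$ for $A,B\succeq0$. Together with (2) and (3), this gives
$$\mathbb E\Psi_r\le\rho^{(r-1)/\alpha}\kappa_r+u_r/\tau.$$
The claim follows from $\tau\kappa_r=c_\alpha^\alpha\kappa_r^{1-\alpha}$ and $e^{-\kappa_r}\lesssim\kappa_r^{1-\alpha}$. ∎

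Given the samples and labels, $x$ is a martingale, so the expected errors of its increments add. By Lemma A.2, round $r$ contributes at most $R_r$. Step 3 contributes at most
$$\mathbb E\sum_i\Sigma_{ii}d_i^{(m+1)}+\Pr[|F|>s]\operatorname{Tr}\Sigma\ \lesssim\ \rho^m+u_{m+1}+\Pr[|F|>s].$$
The series $\sum_r\rho^{(r-1)/\alpha}r^{3(\alpha-1)}$ converges. Also $me^{-m/8}+\rho^m\lesssim(1+\kappa)^{1-\alpha}$, because $\kappa\le m$. Therefore
$$\mathbb E\,\mathrm{err}(x)\lesssim(1+\kappa)^{1-\alpha}+\Pr[|F|>s]+\sum_{r\le m+1}u_r.$$

In (a) and (c), the last sum is zero and $\kappa=\frac14\min\{s,\varepsilon m/L\}$. Claim II then gives Theorems 3.3(1) and 3.5(1), using $\log(2n/s)\le2\log(n/s)$ for the former.

In (b), $F$ is empty, $\kappa=\varepsilon m/4$, and $\sum_ru_r\le11\varepsilon m\max_i\Sigma_{ii}$. This is the first bound of Theorem 3.4.

For the second bound, the rotation $O$ preserves $\mathcal C$ and replaces $\Sigma$ by $O\Sigma O^T$. Let $\phi_j$ be orthonormal eigenvectors of $\Sigma$. Then $n(O\Sigma O^T)_{ii}=\sum_j\lambda_jX_{ij}^2$, where $X_{ij}=\sqrt n(O\phi_j)_i$ is a Rademacher sum of variance one. Such a sum satisfies $\mathbb Ee^{X_{ij}^2/4}\le\sqrt2$. Convexity gives
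$$\mathbb E\exp\Big(\frac{n(O\Sigma O^T)_{ii}}{4\operatorname{Tr}\Sigma}\Big)\le\sqrt2,\qquad\text{so}\qquad\mathbb E\max_i(O\Sigma O^T)_{ii}\le\frac{4\operatorname{Tr}\Sigma\cdot\log(2n)}n.$$
Apply the first bound conditionally on $O$ and average. ∎

### A.4 Analyzing the damped update

*Proof of Proposition A.4.* Let $M_t$ be the matrix after $t$ samples have been considered, and let $a_1,\dots,a_n$ be the eigenvalues of $M_t^{-1/2}SM_t^{-1/2}$. Define
$$W_t=\frac{\det(M_t+S/\tau)}{\det M_t}=\prod_j(1+a_j/\tau)\ge1.$$
For the next sample $g$, set
$$Y=g^TM_t^{-1}g,\qquad X=Y-g^T(M_t+S/\tau)^{-1}g,$$
so that $0\le X\le Y$. If $g$ is retained, the matrix determinant lemma gives
$$\frac{W_{t+1}}{W_t}=1-\frac\eta{1+\eta}\cdot\frac XY,\tag{4}$$
with the convention $0/0=0$. In particular $W_t\le W_0=e^\Psi$.

Take expectations over $g$ only. Then $\mathbb EY=\operatorname{Tr}(SM_t^{-1})$, and
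$$\mathbb E[Y-X]=\sum_j\frac{a_j}{1+a_j/\tau}\le\tau\log W_t\le\tau\Psi.$$
On the event $A_t=\{\operatorname{Tr}(SM_t^{-1})>2\tau\Psi\}$, we thus have $\mathbb EX\ge\frac12\mathbb EY>0$.

The variable $X$ is a sum of squares of linear forms in $g$, so Minkowski's inequality gives $\mathbb EX^2\le\beta(\mathbb EX)^2$. Hölder's inequality gives $(\mathbb EX)^3\le(\mathbb E\sqrt X)^2\,\mathbb EX^2$. Combining these with Cauchy–Schwarz, on $A_t$ we have
$$\mathbb E\frac XY\ge\frac{(\mathbb E\sqrt X)^2}{\mathbb EY}\ge\frac{\mathbb EX}{\beta\,\mathbb EY}\ge\frac1{2\beta}.$$

Since $M_t$ increases, $A_{t+1}\subseteq A_t$. By (4) and $\eta\le1$,
$$\mathbb E[W_{t+1}\mathbf 1_{A_{t+1}}]\le\Big(1-\frac{p\eta}{4\beta}\Big)\mathbb E[W_t\mathbf 1_{A_t}].$$
Iterating and using $W_N\ge1$ proves the proposition. ∎

### A.5 Running time

We count real arithmetic operations and evaluations of elementary functions. The only nontrivial operation is sampling from $\nu_M$.

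By Lemma A.2, the law of $M^{1/2}\xi$ is log-concave with mode $0$ and covariance between $I/11$ and $I$. Given an evaluation oracle, such a law can be sampled to total variation distance $\gamma$ in time $\mathrm{poly}(n,\log(1/\gamma))$ (Lovász and Vempala, 2006). Total variation error alone does not preserve pure privacy, so we add a standard mixing step.

Run DampQuant with parameters $(\varepsilon/2,\delta/2)$. Round its fractional coordinates, independently and without bias, to adjacent multiples of $2^{-m}$. Then, with probability $2^{-m}/n$, replace the output by a data-independent point. This point has uniform multiples of $2^{-m}$ on a random set of $s$ coordinates and uniform bits elsewhere. Since $\mathrm{err}\le n$ always, these changes add $O(2^{-m})$ to the expected error.

Every possible output now has probability at least $\omega=2^{-m-(m+2)n}/n$. Use the approximate sampler with $\gamma=\varepsilon\omega/(8m)$ in each round. This changes every output probability by a factor between $e^{-\varepsilon/4}$ and $e^{\varepsilon/4}$. The implemented algorithm is therefore $(\varepsilon,\delta)$-private, including when $\delta=0$. It obeys the same error bounds and runs in time $\mathrm{poly}(n,m,\log(1/\varepsilon))$.

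## B Lower Bounds

### B.1 The cost of naming weights

*Proof of Theorem 3.3(2).* Let
$$j=\min\Big\{2s,\ \Big\lceil\frac{3(\varepsilon m+1)}{\log(n/s)}\Big\rceil\Big\},$$
so that $j\le n$ and $j\le6k$. Choose a uniformly random set $T$ of $j$ coordinates, and draw the samples from $N(0,j^{-\alpha}\mathrm{diag}(\mathbf 1_T))\in\mathcal C$. Then
$$\mathrm{err}(x)\ge\tfrac14j^{-\alpha}\,|T\setminus\mathrm{frac}(x)|.$$
If $j=2s$, this is at least $j^{1-\alpha}/8$ and we are done. Assume otherwise.

For any fixed set $F$ of size at most $s$, a union bound gives
$$\Pr_T\big[|T\cap F|\ge0.9j\big]\le\binom j{\lceil0.9j\rceil}\Big(\frac sn\Big)^{0.9j}\le2^{j/2}\Big(\frac sn\Big)^{0.9j}\le\Big(\frac sn\Big)^{0.4j}\le e^{-\varepsilon m-1}.$$
Applying privacy $m$ times, the output law on any input is at most $e^{\varepsilon m}$ times the output law on the all-zero input. The latter does not depend on $T$. So $|T\cap\mathrm{frac}(x)|\ge0.9j$ has probability at most $1/e$.

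The expected error, averaged over $T$, is therefore at least $(1-1/e)j^{1-\alpha}/40$. Some $T$ attains this bound. ∎

### B.2 A lower bound in every basis

The plan is to show that a private output has nearly the same mass per dimension in consecutive eigenspaces, as long as their dimensions are large compared with $\varepsilon m$.

*Proof of Theorem 3.5(2).* Put $k=\lceil2^{\alpha/2+3}\varepsilon m\rceil$ and $n_j=2^jk$. Let $\ell\ge0$ be the smallest integer for which $N=n_0+\dots+n_\ell\ge2m$. Then $N\le C'(\alpha)m$. Set $c=1/1536$, and choose $C$ large enough that $n>N$ and $\delta N\le c\varepsilon$.

We first pass to dimension $N$. Let $J:\mathbb R^N\to\mathbb R^n$ be a uniformly random linear isometric embedding. Given $g_1,\dots,g_m\in\mathbb R^N$, run the algorithm on $Jg_1,\dots,Jg_m$ to obtain $z$. Let $\bar z$ be $J^Tz$, scaled down if necessary to have norm at most $\sqrt N$.

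This procedure is $(\varepsilon,\delta)$-private. Moreover $z^TJ\Sigma J^Tz\ge\bar z^T\Sigma\bar z$ for every covariance $\Sigma$ on $\mathbb R^N$, so it suffices to bound the error of $\bar z$ from below.

**Claim I.** *On every input, $\mathbb E\|\bar z\|^2\ge cN$.*

**Proof of Claim I.** Let $V$ be an $m$-dimensional subspace containing the input, and condition on $J|_V$ and $z$. Then $J(V^\perp)$ is a uniformly random $(N-m)$-dimensional subspace of $(JV)^\perp$. Hence $\|J^Tz\|^2\ge B\|z\|^2$, where $B$ has conditional law $\mathrm{Beta}(\frac{N-m}2,\frac{n-N}2)$.

We have $\mathbb EB\ge N/(2n)$ and $\mathbb EB^2\le3(\mathbb EB)^2$. By the Paley–Zygmund inequality, $B\ge N/(4n)$ with probability at least $1/12$. So $\|\bar z\|^2\ge N/64$ with probability at least $1/24$. ∎

Split the $N$ coordinates into consecutive blocks $I_0,\dots,I_\ell$ of sizes $n_0,\dots,n_\ell$. Let $\Lambda$ be diagonal with value $(2n_j)^{-\alpha}$ on $I_j$. Every index in $I_j$ is less than $2n_j$, so $\Lambda$ satisfies the eigenvalue condition of $\mathcal C$.

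Let $O$ be a Haar random orthogonal matrix, and let $g_t=O\Lambda^{1/2}\gamma_t$ with independent standard Gaussian vectors $\gamma_t$. Define
$$w=O^T\bar z,\qquad\mu_j=\frac{\mathbb E\|w_{I_j}\|^2}{n_j},\qquad\mu=\max_j\mu_j.$$
Claim I gives $\mu\ge c$. Fix $j<\ell$ and put
$$T_t=\langle w_{I_j},\gamma_{t,I_j}\rangle\,\langle w_{I_{j+1}},\gamma_{t,I_{j+1}}\rangle.$$

**Claim II.** *We have $n_jn_{j+1}|\mu_{j+1}-\mu_j|\le2^{\alpha/2}\sum_{t=1}^m|\mathbb ET_t|$.*

**Proof of Claim II.** Take $a\in I_j$ and $b\in I_{j+1}$. Let $p_O(G)$ be the density of the sample $G=(g_1,\dots,g_m)$ given $O$. For fixed $G$ and $\bar z$, the integral $\int w_aw_b\,p_O(G)\,dO$ is unchanged when $O$ is multiplied on the right by a rotation in the $(a,b)$ plane.

Differentiate in the angle at zero. With a suitable orientation, the derivative of $w_aw_b$ is $w_b^2-w_a^2$. The derivative of $\log p_O(G)$ is
$$\Big(\frac1{\Lambda_{bb}}-\frac1{\Lambda_{aa}}\Big)\sum_t(O^Tg_t)_a(O^Tg_t)_b=(2^{\alpha/2}-2^{-\alpha/2})\sum_t\gamma_{ta}\gamma_{tb}.$$
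The law of $\bar z$ given $G$ does not depend on $O$, and $w$ is bounded. We may therefore integrate over $\bar z$ and $G$ to get
$$\mathbb E[w_b^2-w_a^2]=-(2^{\alpha/2}-2^{-\alpha/2})\sum_t\mathbb E[w_a\gamma_{ta}\,w_b\gamma_{tb}].$$
Summing over $a$ and $b$ proves the claim. ∎

**Claim III.** *We have $|\mathbb ET_t|\le\sqrt{n_jn_{j+1}}\,(2\varepsilon\mu+\delta N)$.*

**Proof of Claim III.** Let $P,P'$ be the output laws on neighboring inputs, and let $T$ be a function with $|T|\le H$. Applying privacy to the level sets of the positive and negative parts of $T$ gives
$$|\mathbb E_PT-\mathbb E_{P'}T|\le(e^\varepsilon-1)\,\mathbb E_{P'}|T|+2\delta H.\tag{5}$$

Rerun the procedure with $g_t$ replaced by a fresh sample from the same Gaussian, and call the rotated output $w'$. Define $T_t'$ using $w'$ and the original $\gamma_t$. The vector $w'$ has the law of $w$ and is independent of $\gamma_t$. Hence $\mathbb ET_t'=0$, and
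$$\mathbb E|T_t'|\le\mathbb E\big[\|w'_{I_j}\|\,\|w'_{I_{j+1}}\|\big]\le\sqrt{n_jn_{j+1}}\,\mu.$$
Apply (5) conditionally on $O$ and both inputs, with $H=\frac N2\|\gamma_{t,I_j}\|\,\|\gamma_{t,I_{j+1}}\|$. The claim follows from $\mathbb EH\le\frac N2\sqrt{n_jn_{j+1}}$ and $e^\varepsilon-1\le2\varepsilon$. ∎

Claims II and III give
$$|\mu_{j+1}-\mu_j|\le\frac{2^{\alpha/2}m}{2^jk}\,(2\varepsilon\mu+\delta N).$$
Summing over $j$ and using the choice of $k$,
$$\mu-\mu_0\le\frac{2\varepsilon\mu+\delta N}{4\varepsilon}\le\frac\mu2+\frac c4.$$
So $\mu_0\ge c/4$, and
$$\mathbb E[w^T\Lambda w]\ge(2k)^{-\alpha}k\mu_0\gtrsim(1+\varepsilon m)^{1-\alpha}.$$
Some fixed $J$ and $O$ attain this bound, and $N(0,JO\Lambda O^TJ^T)$ is the required Gaussian. ∎
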